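# Exact burn-in time of the stochastic gradient method for online PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic gradient method for PCA with a random start, a constant learning rate and one matrix entry per step. For dense $d\times d$ matrices, we find the exact constant $t_2$ such that the iterate acquires an overlap with the leading eigenvector after $t_2\,d\log d$ steps. It is given by a variational formula over the entrywise powers of the matrix, and the spectral gap does not appear in it. The bulk of the coordinates aligns at a second explicit time, which can be strictly earlier. We also show that, whatever the learning rate, the agreement between independent runs measures the squared overlap.

## 1 Introduction

### 1.1 Background

A leading eigenvector can be approximated without storing the matrix, by reading one random entry at a time and updating one coordinate of the iterate. Chrétien, Guyeux and Ho [1] studied the average performance of this method through a second moment recurrence, following Shamir [2]. They also proposed a way of tuning it. Several runs are made for each learning rate on a grid, and the burn-in period ends when the runs agree with one another. This raises two questions. How long is the burn-in of a typical run? And when runs agree, do they agree on the eigenvector?

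For entrywise sampling of incoherent low rank matrices, De Sa, Olukotun and Ré [3] proved that $O(\varepsilon^{-1}d\log d)$ sufficiently small steps give accuracy $\varepsilon$. The general analyses of Jain et al. [4] and Gu et al. [5] give near-optimal rates in terms of a variance parameter, up to constants or logarithms. The closest exact result is due to Dey [6] and concerns Gaussian sample vectors with spiked covariance. For spike strength $\theta^2$ and step $\delta/d$, the overlap appears after $d\log d/(\delta(2\theta^2-\delta))$ samples. The warm start problem for spiked models had been treated by Wang and Lu [7].

### 1.2 Our contribution

We answer both questions for dense deterministic matrices, with no assumption on the rank or on the signs of the entries.

- We compute the burn-in time for every learning rate, with matching upper and lower bounds. In contrast with the Gaussian case, means and variances do not determine it.
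- We prove that the absolute inner product of two independent runs has the same limit as the squared overlap, both before and after the burn-in.
- We compute the time at which the bulk of the coordinates aligns. Between the two times, a few very large coordinates hide the eigenvector.

We view the iterate as a sum over weighted paths, and borrow several ideas from the corresponding theory on trees. These are the $L^p$ criterion of Biggins [8], the freezing transition of Derrida and Spohn [9], and its version with cancellations by Derrida, Evans and Speer [10]. Following individual pieces of mass also yields cutoff for averaging and exchange models [11,12], whose updates are stochastic matrices. Here the weights are signed, nothing is conserved, and the process runs beyond the time during which its paths form a tree.

### 1.3 Organisation of the paper

Section 2 states the theorems and Section 3 proves them. Section 4 draws consequences for the choice of the learning rate and gives examples. Appendix A contains the technical lemmæ.

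## 2 Main results

### 2.1 The stochastic projected gradient algorithm

Let $A\in\mathbb R^{d\times d}$ be symmetric with $|A_{ij}|\le1$, for instance a correlation matrix. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $v$ a unit leading eigenvector. The algorithm of [1] is
$$
w_n=\frac{(I+\eta A_n)w_{n-1}}{\|(I+\eta A_n)w_{n-1}\|},\qquad A_n=d^2A_{i_nj_n}e_{i_n}e_{j_n}^*,
$$
where the pairs $(i_n,j_n)$ are independent and uniform on $\{1,\dots,d\}^2$, and $0/0=0$. We take $w_0$ uniform on the sphere and $\eta=h/d^2$, with $h>0$ fixed.

Write $\circ$ for entrywise products and powers. We let $d\to\infty$ under three assumptions.

- **(H1)** $\lambda_1/d\to\lambda>0$ and $\limsup\lambda_2/d<\lambda$.
- **(H2)** There is $c_0>0$ such that, for all $i,j$, at least $c_0d$ indices $k$ satisfy $\min(|A_{ik}|,|A_{jk}|)\ge c_0$.
- **(H3)** For each $p>0$, the operator norm of $|A|^{\circ p}/d$ has a limit $\rho(p)$.

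Assumption (H2) is a form of irreducibility, and (H3) always holds along a subsequence.

### 2.2 Main theorems

Define
$$
\mu=h\lambda,\qquad \phi(p)=h^p\rho(p),\qquad g(p)=\frac{\phi(p)}p,\qquad \gamma=\min_{0<p\le2}g(p),
$$
and let $\mathcal I=\{p\in(1,2]:g(p)<\mu\}$ and $\kappa=\sup\mathcal I$. The two times are
$$
t_1=\frac{1-1/\kappa}{\mu-\gamma},\qquad\qquad t_2=\frac1{\max_{1\le p\le2}\,\big(p\mu-\phi(p)\big)},
$$
with the conventions $t_1=\infty$ if $\mathcal I=\emptyset$ and $t_2=\infty$ if $2\notin\mathcal I$. When $2\in\mathcal I$, that is when $h<2\lambda/\rho(2)$, put
$$
\Omega=\Big[\mathbf 1^*\Big(I-\frac h{2\lambda_1}A^{\circ2}\Big)^{-1}v^{\circ2}\Big]^{-1}.
$$
This number stays bounded away from zero. Throughout, $T/(d\log d)\to t\in(0,\infty)$, and limits of random variables are in probability.

**Theorem 1.** *Assume (H1)–(H3), and let $w_T,w_T'$ be two independent runs.*

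1. *If $t<t_2$, then $\langle v,w_T\rangle\to0$ and $\langle w_T,w'_T\rangle\to0$.*
2. *If $t>t_2$, then $\langle v,w_T\rangle^2-\Omega\to0$ and $|\langle w_T,w'_T\rangle|-\Omega\to0$.*

For $\delta\in(0,1)$, let $x^{[\delta]}$ be the vector $x$ with its coordinates clipped to $[-\theta,\theta]$, where $\theta$ is the $\lceil\delta d\rceil$-th largest of the $|x_i|$. Put $\chi_\delta=|\langle v,w_T^{[\delta]}\rangle|/\|w_T^{[\delta]}\|$.

**Theorem 2.** *Assume (H1)–(H3).*

1. *If $t<t_1$, then $\chi_\delta\to0$ for every $\delta\in(0,1)$.*
2. *If $t>t_1$, then for every small enough $\delta>0$ there is $c>0$ such that $\mathbb P(\chi_\delta\ge c)\to1$.*

Keeping only $p=2$ in the definition of $t_2$ gives
$$
\bar t=\frac1{2\mu-\phi(2)}=\frac1{h(2\lambda-h\rho(2))}.
$$
This is the value suggested by second moments, and it has the form of the threshold in [6]. For $2\in\mathcal I$, the true value $t_2$ is strictly smaller than $\bar t$ exactly when $\phi'(2)>\mu$. Since $p\mu-\phi(p)=p(\mu-g(p))$, we also have $t_1\le t_2$, and for finite $t_1$ equality holds exactly when $g(2)=\gamma$. Neither time involves $\lambda_2$.

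The theorems do not describe the critical windows. They also exclude matrices with $\lambda_1=o(d)$, such as the pure noise matrix simulated in [1].

## 3 Proof of Theorems 1 and 2

### 3.1 Notation and a recurrence

We use the normalised quantities
$$
(x,y)=\frac{\langle x,y\rangle}d,\qquad |x|_p=\Big(\frac1d\sum_i|x_i|^p\Big)^{1/p},\qquad [x]_p=\big(\mathbb E|x|_p^p\big)^{1/p}.
$$
Note that $|x|_p$ is nondecreasing in $p$. Let $u=\sqrt d\,v$, $B=hA/d$ and $Q_p=h^p|A|^{\circ p}/d$. We have $|Bx|_\infty\le h|x|_1$, and hence $|u|_\infty\le C$.

Positive constants $c,C$ do not depend on $d$, and "w.h.p." means with probability tending to one. We write $U\prec V$ if for every $\varepsilon>0$ there is $c>0$ with $\mathbb P(U>d^\varepsilon V)\le d^{-c}$ for large $d$, uniformly in the indices involved. Such bounds can be added over $O(\log d)$ terms.

Put
$$
b_n=hA_{i_nj_n},\qquad G_n=I+b_ne_{i_n}e_{j_n}^*,\qquad P_{n,m}=G_n\cdots G_{m+1},\qquad P_n=P_{n,0}.
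$$
Then $w_n$ is proportional to $x_n=P_n\xi$, with $\xi$ a standard Gaussian vector. A superscript $(p)$ means that each $b_n$ is replaced by $|b_n|^p$. Thus $\mathbb EG_n=I+B/d$ and $\mathbb EG_n^{(p)}=I+Q_p/d$. Let
$$
\mu_d=d\log(1+h\lambda_1/d^2),\qquad \phi_d(p)=d\log(1+\|Q_p\|/d),
$$
which tend to $\mu$ and $\phi(p)$. Let $\bar P_{n,m}=e^{-\mu_d(n-m)/d}P_{n,m}$, so that $\mathbb E\bar P_{n,m}u=u$. Since $A$ is symmetric,
$$
P_n^*\text{ has the same law as }P_n,\text{ and likewise for }P_n^{(p)}.\tag{1}
$$

A *path* $\pi$ from $j$ to $i$ is a sequence of steps $m_1<\dots<m_k$ with $j_{m_1}=j$, $j_{m_{l+1}}=i_{m_l}$ and $i_{m_k}=i$. Each index also has an empty path to itself. Write $|\pi|=k$ and $L_\pi=\prod_lb_{m_l}$. The $(i,j)$ entries of $P_n$ and $P_n^{(p)}$ are the sums of $L_\pi$ and of $|L_\pi|^p$ over the paths from $j$ to $i$.

**Lemma 1.** *Let $y_m=P_my_0$, $y'_m=P_my'_0$ and*
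$$
\sigma_m=b_m\big(y_{m-1}(i_m)\,y'_{m-1}(j_m)+y_{m-1}(j_m)\,y'_{m-1}(i_m)\big).
$$
*Then*
$$
\langle y_n,y'_n\rangle=\mathbf 1^*P_n^{(2)}(y_0\circ y'_0)+\sum_{m=1}^n\sigma_m\,\mathbf 1^*P^{(2)}_{n,m}e_{i_m}.\tag{2}
$$

*Proof.* Iterate the identity $y_m\circ y'_m=G_m^{(2)}(y_{m-1}\circ y'_{m-1})+\sigma_me_{i_m}$ and sum the coordinates. ∎

By Lemma 2, $\phi$ is convex and $C^1$, and $g$ has a unique minimiser $p_*$ on $(0,2]$. If $\mathcal I$ is nonempty, it contains $p_*$.

### 3.2 Before $t_1$

Let $t<t_1$. Apply (2) with $n=T$, $y_0=e_i$ and $y_0'=e_j$, where $i=j$ is allowed. Cut the sum into blocks of at most $d$ steps, and let $D$ be the contribution of the block starting at $m=s\,d\log d$. We claim that
$$
|D|\prec d^{2t\gamma-c}.\tag{3}
$$
For $q\in(0,2]$, both $y_m$ and $y'_m$ satisfy
$$
|y_m|_q\prec d^{-1/q+sg(q)}+d^{-1+s\mu},\tag{4}
$$
and the second term can be dropped if $\mathcal I=\emptyset$. For $q>1$ this follows from Lemma 5(a). For $q\le1$ it follows from $d\,|y_m|_q^q\le\mathbf 1^*P_m^{(q)}e_i$ and Lemma 2.

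*First case: $g'(p_*)=0$.* Choose $q\in(p_*/2,p_*)$, with $q>1$ if $p_*>1$, so close to $p_*$ that
$$
1/q-1/p_*>t\,(g(q)-\gamma).
$$
This is possible because the right side is $o(p_*-q)$. If $\mathcal I=\emptyset$, or if the first term of (4) is the larger, Lemma 10(a) with $p=p_*$ gives
$$
|D|^{1/2}\prec d^{1/p_*+(t-s)\gamma-1/q+sg(q)}\le d^{t\gamma-c}.
$$
Otherwise we use Lemma 10(a) with $p=\kappa$. Since $g(\kappa)\le\mu$ and $t<t_1$, it gives
$$
|D|^{1/2}\prec d^{1/\kappa-1+t\mu}\le d^{t\gamma-c}.
$$

*Second case: $g'(p_*)<0$.* Then $p_*=2$, and $t<t_1$ implies $t(\mu-\gamma)<1/2$. By Lemma 5(a),
$$
|y_m|_2\prec d^{-1/2+s\gamma},\qquad |By_m|_2\prec d^{-1/2+s\gamma-c},
$$
and likewise for $y'_m$. Choose $\alpha\in(1,2]$ with $g(2\alpha)\le\gamma$. Apply the last bound of Lemma 5(a) to the matrix $A^{\circ2}$, with rate $h^2$ and exponent $\alpha$. The growth rate there is $\max(\phi(2\alpha)/\alpha,\phi(2))=2\gamma$. By (1), the number $M$ of Lemma 10(b) is therefore at most $d^{2(t-s)\gamma+o(1)}$. That lemma gives (3).

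Now add (3) over the blocks. By Lemma 9, the first term of (2) is at least $d^{2t\gamma-\varepsilon}$ w.h.p. when $i=j$, and it vanishes when $i\ne j$. So the cosine between two distinct columns of $P_T$ tends to zero, uniformly over the pair. By (1), the same holds for rows. Hence, given $P_T$, the vector $x_T$ is centred Gaussian, and the average $\varrho$ of the absolute correlations of its coordinates tends to zero.

Let $\psi$ denote clipping to $[-1,1]$, and let $z$ be deterministic with $|z|_\infty\le C$. Consider the four functions
$$
\theta\mapsto\big(z_\pm,\psi(x_T/\theta)_\pm\big),
$$
where $\pm$ denotes positive and negative parts. Functions of two jointly Gaussian variables are at most as correlated, in absolute value, as the variables themselves (Gebelein's inequality). Each function therefore has conditional variance at most $C\varrho$ at every $\theta\in[0,\infty]$. It is also monotone, and its conditional mean is bounded and continuous. Bracketing by finitely many values of $\theta$ shows that it is uniformly close to that mean. Since $\psi$ is odd,
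$$
\sup_{\theta>0}|(z,\psi(x_T/\theta))|\to0.
$$
At the clipping level $\theta$ we have $x_T^{[\delta]}=\theta\psi(x_T/\theta)$ and $|x_T^{[\delta]}|_2\ge\theta\sqrt\delta$. Hence $(z,x_T^{[\delta]})/|x_T^{[\delta]}|_2\to0$. Taking $z=u$ proves Theorem 2(1).

Moreover $|(z,x_T-x_T^{[\delta]})|\le C\sqrt\delta\,|x_T|_2$, so $(z,x_T)/|x_T|_2\to0$ uniformly in $z$. Averaging over the rows $z$ of $A$ gives
$$
|Bx_T|_2/|x_T|_2\to0.\tag{5}
$$

### 3.3 The component along the eigenvector

Let $t\ge t_1$. We show that for every $\varepsilon>0$,
$$
|(u,x_T)|\ge d^{t\mu+1/\kappa-1-\varepsilon}\quad\text{w.h.p.}\tag{6}
$$
Given $P_T$, the variable $(u,x_T)$ is centred Gaussian with standard deviation $\|P_T^*u\|/d$. By (1), it suffices to prove that $\|P_Tu\|\ge d^{t\mu+1/\kappa-\varepsilon}$ w.h.p. for every $\varepsilon>0$. If $\kappa=2$, this follows from $\|P_Tu\|\ge\sqrt d\,(u,P_Tu)$ and Lemma 5(b).

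If $\kappa<2$, then $g(\kappa)=\mu$ and $\kappa>p_*>1$. Put $a=\phi'(\kappa)$ and
$$
J=\kappa a-\phi(\kappa)=\kappa(a-\mu)>0.
$$
Convexity gives $p_*\gamma\ge\kappa\mu-a(\kappa-p_*)$. It follows that $\mu-\gamma<(a-\mu)(\kappa-1)$, which says that $1/J<t_1$.

Take $0<s<1/J$ and $n=\lfloor s\,d\log d\rfloor$. Apply Lemma 8 with $p=\kappa$ to the last $n$ steps, started from $\bar P_{T-n}u$. Its hypotheses hold by Lemmas 7(c) and 5(b). W.h.p., some coordinate of $P_Tu$ then has modulus at least $d^{t\mu+s(a-\mu)-\varepsilon}$. Letting $s$ approach $1/J$ proves (6).

In the other direction, Lemma 6 with $p=p_*$ and $q$ close to $\kappa$ gives, for $t\ge t_1$,
$$
|x_T|_{p_*}\prec d^{t\gamma}+d^{t\mu+1/\kappa-1}\le2\,d^{t\mu+1/\kappa-1}.\tag{7}
$$

### 3.4 After the thresholds

Let $p\in\mathcal I$, $t_0<t$ and $T_0=\lfloor t_0d\log d\rfloor$. Suppose that for every $\varepsilon>0$,
$$
|x_{T_0}|_p\le d^\varepsilon|(u,x_{T_0})|\quad\text{w.h.p.}\tag{8}
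$$
Write $x_{T_0}/(u,x_{T_0})=u+x^\perp$. By Lemma 5(b), $|\bar P_{T,T_0}x^\perp|_p\to0$. So $x_T$ is proportional to a vector $\hat x$ satisfying
$$
|\hat x-X|_p\to0,\qquad X=\bar P_{T,T_0}u.\tag{9}
$$
By Lemmas 5(b) and 7(a), $(u,\hat x)\to1$ and $|\hat x|_p\le C$ w.h.p.

By (6) and (7), condition (8) holds for $t_0=t_1$ and $p=p_*$. The clipping level of $\hat x$ is then at most $C\delta^{-1/p}$. By Hölder's inequality, clipping changes $(u,\hat x)$ by at most $C\delta^{1-1/p}$. For small $\delta$ we get $\chi_\delta\ge c\,\delta^{1/p}$ w.h.p., which proves Theorem 2(2).

Now suppose $2\in\mathcal I$ and take $t_0=t_2$. Let $\bar p$ attain the maximum defining $t_2$. Then $\bar p>1$, because $g(1)\ge\mu$, and $t_2(\mu-g(\bar p))=1/\bar p$. Lemma 6 with exponents $\bar p$ and $2$, together with $|y|_2\le d^{1/\bar p-1/2}|y|_{\bar p}$, gives
$$
|x_{T_0}|_2\prec d^{1/\bar p-1/2+t_2g(\bar p)}+d^{t_2\mu-1/2}=2\,d^{t_2\mu-1/2}.
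$$
With (6), this is (8) for $p=2$. Theorem 1(2) follows from (9) and Lemma 7(b).

### 3.5 Between the thresholds

Let $t_1\le t<t_2$, which forces $p_*<2$. We prove that $|x_T|_1/|x_T|_2\to0$. Since $|Bx|_2\le h|x|_1$, this extends (5) to all $t<t_2$.

If $t>t_1$ and $2\notin\mathcal I$, the claim follows from (9) and Lemma 7(c). In the two remaining cases we choose $p\in(p_*,2]$ and put $a=\phi'(p)$ and $J=pa-\phi(p)$. By Lemma 2, $J>0$ and $a>g(p)>\gamma$. We require
$$
tJ<1,\qquad t(\mu-a)<1-1/\kappa,\qquad t(2a-J)>2(t\mu+1/\kappa-1).\tag{10}
$$

- If $t=t_1$, take $p$ so close to $p_*$ that $tJ<1$. The other two inequalities read $a>\gamma$ and $\phi(p)+(2-p)a>2\gamma$, and both hold.
- If $t>t_1$ and $2\in\mathcal I$, take $p=\bar p$. It exceeds $p_*$ because $\phi'(p_*)=\gamma<\mu$. Either $a=\mu$, or $p=2$ and $a\le\mu$. In both situations $J+2(\mu-a)=1/t_2$, and (10) follows from $t<t_2$ and $\kappa=2$.

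Choose $a'\in(\gamma,a)$ with $t(\mu-a')<1-1/\kappa$. Lemma 6 gives $\mathbb E|x_n|_1\le Ce^{a'n/d}$ for all $n\le T$. Lemma 8, started from $\xi$, then gives $|x_T|_2^2\ge d^{t(2a-J)-\varepsilon}$ w.h.p. for every $\varepsilon>0$. The claim follows from (7) and the last inequality in (10).

### 3.6 Independent runs

Let $t<t_2$. By (5), $\langle v,w_T\rangle\to0$. Fix an integer $\ell$, and put $x=x_{T-\ell d}$ and $P=P_{T,T-\ell d}$. Statement (5) applies to $x$ as well. Lemma 1 and Lemma 10(b), with $\alpha=2$ and $M=1$, give
$$
\frac{\|Px\|^2}{\|x\|^2}-\sum_i\frac{x(i)^2}{\|x\|^2}Z_i\to0,\qquad Z_i=\mathbf 1^*P^{(2)}e_i .
$$
Counting paths of one step, $Z_i$ is at least $(hc_0)^2$ times a binomial variable of mean at least $c_0\ell$. So $\mathbb P(Z_i<c\ell)\le C/\ell$, with $c,C$ independent of $\ell$. By Markov's inequality, $|Px|_2\ge c\sqrt\ell\,|x|_2$ with probability at least $1-C/\ell-o(1)$.

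The vector $z=\sqrt d\,w_T'$ is independent of $P$ and $x$. Also $|(\mathbb EP)x-x|_2\le C_\ell|Bx|_2$. By (5) and Lemma 3(b), $|(z,Px)|\le2|x|_2$ w.h.p. Hence $|\langle w_T,w'_T\rangle|\le C/\sqrt\ell$ with probability at least $1-C/\ell-o(1)$. As $\ell$ is arbitrary, Theorem 1(1) follows. ∎

## 4 Implementation

### 4.1 Choosing the learning rate

Take a fixed finite grid of rates $h$, with at least two independent runs for each. Let $\tilde L(h)$ be the average of $|\langle w_T,w_T'\rangle|$ over the pairs of runs with rate $h$. This is the statistic of [1] with absolute values inserted. They are needed for independent starts, since replacing $w_0$ by $-w_0$ reverses the whole run.

If $t$ differs from each $t_2(h)$, Theorem 1 shows that
$$
\tilde L(h)-\langle v,w_T\rangle^2\to0
$$
simultaneously over the grid, including at rates for which the method fails. Maximising $\tilde L$ at time $T$ therefore selects a rate whose overlap is asymptotically the best on the grid. This requires no knowledge of $\lambda$ or $\rho$.

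### 4.2 Examples

Let $A=zz^*$ with $z\in\{-1,1\}^d$, and let $h<2$. Then $\phi(p)=h^p$, $\Omega=1-h/2$ and $\bar t=1/(h(2-h))$. We have $t_1=\bar t$ for $h\le\sqrt e$, and $t_2=\bar t$ for $h\log h\le1$. Beyond these respective values,
$$
t_1=\frac1{2(h-e\log h)},\qquad t_2=\frac{\log h}{h(\log h-\log\log h-1)}.
$$
Evaluating the formulas gives the following values. As $h\uparrow2$, the true burn-in stays bounded although $\bar t$ diverges.

| $h$ | $t_1$ | $t_2$ | $\bar t$ |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 1.5 | 1.33 | 1.33 | 1.33 |
| 1.9 | 3.22 | 3.96 | 5.26 |
| 1.99 | 4.19 | 5.59 | 50.25 |

The discrepancy is not confined to small overlaps. Let the entries on and above the diagonal be independent, equal to $\pm1$ with probability $\epsilon/2$ each and to $\epsilon^{3/4}$ otherwise. The hypotheses hold almost surely, with $\lambda=(1-\epsilon)\epsilon^{3/4}$ and $\rho(p)=\epsilon+(1-\epsilon)\epsilon^{3p/4}$. For any $\omega\in(0,1)$, the rate $h=2(1-\omega)\lambda/\rho(2)$ gives $\Omega\to\omega$ and $\bar t=1/(2\mu\omega)$. As $\epsilon\to0$, we have $\phi(p)/\mu\to0$ for $1<p<2$, and so $t_2/\bar t\to\omega$.

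## A Technical lemmæ

All numbers of steps below are $O(d\log d)$. We use two classical inequalities.

- For $1<p\le2$, Hilbert space valued martingale differences satisfy $\mathbb E\|\sum\Delta_m\|^p\le C_p\sum\mathbb E\|\Delta_m\|^p$.
- If $F$ is a function of independent steps and $F_m$ does not depend on step $m$, then $\operatorname{Var}F\le\sum_m\mathbb E(F-F_m)^2$ (Efron–Stein).

**Lemma 2.** *For $p>0$, the matrix $|A|^{\circ p}$ satisfies (H1)–(H3). Its Perron vector $r$, normalised by $|r|_2=1$, has coordinates in $[c,C]$. So do $e^{-\phi_d(p)n/d}\,\mathbb EP_n^{(p)}\mathbf 1$ and $e^{-s\|Q_p\|}e^{sQ_p}\mathbf 1$ for $s\ge0$.*

*The function $\phi$ is positive, log-convex and $C^1$. There is $p_*\in(0,2]$ with $g'<0$ on $(0,p_*)$ and $g'>0$ on $(p_*,2]$. Finally $g(1)\ge\mu$, and $p_*\in\mathcal I$ if $\mathcal I\neq\emptyset$.*

*Proof.* By (H2), the entries of $Q_p^2$ lie in $[c/d,C/d]$. This gives the bounds on $r$, and comparing $\mathbf 1$ with $r$ gives the other coordinate bounds. By Doeblin's argument, it also shows that the other eigenvalues of $Q_p$ have modulus at most $(1-c)\|Q_p\|$.

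These estimates are locally uniform in $p$, and the first two $p$-derivatives of $Q_p$ are locally bounded in norm. Second order perturbation theory therefore bounds the second derivative of $\|Q_p\|$, locally in $p$ and uniformly in $d$. Hence $\phi$ is $C^1$. It is log-convex because $\|Q_p\|$ is the maximum of the log-convex functions $x^*Q_px$ over nonnegative unit vectors $x$.

The function $p^2g'(p)=p\phi'(p)-\phi(p)$ is nondecreasing. It cannot vanish on an interval, since $p\mapsto cp$ is not log-convex. Also $g\to\infty$ at $0$, since $\rho(p)\ge c_0^{1+p}$. This gives $p_*$. The last assertions follow from $\rho(1)\ge\lambda$. ∎

**Lemma 3.** *Let $n\le\ell d$. The following hold with constants depending on $\ell$.*

*(a) For $p>0$, $\mathbb E|P_nx|_p^{2p}\le C|x|_p^{2p}$. This remains true for any bounded weights in place of $b_m$.*

*(b) For $1<p\le2$,*
$$
\mathbb E|B(P_n-\mathbb EP_n)x|_2^p\le Cd^{1-p}|x|_p^p,\qquad \operatorname{Var}\,(z,P_nx)\le C|z|_2^2|x|_2^2/d.
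$$

*(c) Let $H=\max(1,h)$. For all $i,j$, we have $\mathbb E\sum H^{|\pi|+|\pi'|}\le C/d$, where the sum is over distinct paths $\pi,\pi'$ that start at $i$ and $j$ and have the same end.*

*Proof.* (a) A step increases $N=\sum_i|x_i|^p$ by at most $C(|x(i_m)|^p+|x(j_m)|^p)$. It therefore multiplies $\mathbb EN^2$ by at most $1+C/d$.

(b) Apply the martingale inequality to
$$
(P_n-\mathbb EP_n)x=\sum_{m\le n}(I+B/d)^{n-m}(G_m-\mathbb EG_m)P_{m-1}x .
$$
We have $|Be_i|_2\le h/d$. By (a), each term therefore has $p$-th moment at most $Cd^{-p}|x|_p^p$ after multiplication by $B$. After pairing with $z$, each has second moment at most $Cd^{-2}|z|_2^2|x|_2^2$.

(c) Use (2) with all weights equal to $H$, $y_0=e_i$ and $y_0'=e_j$. The sum in question is exactly the last term of (2). By (a), $\mathbb E\sigma_m\le C/d^2$, and the factor multiplying $\sigma_m$ has conditional mean at most $C$. ∎

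The next lemma gives the sharp growth rate over one long block.

**Lemma 4.** *Let $1<p\le2$ and $\varepsilon>0$. For every large integer $\ell$, and then all large $d$ and all $x$,*
$$
[P_{\ell d}x]_p\le e^{\ell(g(p)+\varepsilon)}|x|_p+C_\ell|Bx|_2 .
$$

*Proof.* Let $y_m=P_me_i$ for $m\le\ell d$. In each coordinate, use $|\sum L_\pi|^p\le(\sum|L_\pi|^{p/2})^2$. Lemmas 2 and 3(c) give
$$
d\,\mathbb E|y_m|_p^p\le Ce^{\ell\phi(p)}+C_\ell/d,
$$
with $C$ independent of $\ell$.

By (1), $(P_{\ell d}x)_i$ has the law of $\langle y_{\ell d},x\rangle$. The increments of $\langle y_m,x\rangle$ are $b_my_{m-1}(j_m)x(i_m)$. Their conditional means are $\langle y_{m-1},Bx\rangle/d$, and their conditional $p$-th moments are at most $h^p|y_{m-1}|_p^p|x|_p^p$. The martingale part thus has $L^p$ norm at most $C\ell^{1/p}e^{\ell g(p)}|x|_p$.

For the drift, $\langle y_m,Bx\rangle$ has the law of $(P_mBx)_i$. Averaging over $i$ and using Lemma 3(a),
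$$
[P_{\ell d}x]_p\le\big(1+C\ell^{1/p}e^{\ell g(p)}\big)|x|_p+C_\ell|Bx|_2 .
$$
This gives the result for large $\ell$. ∎

**Lemma 5.** *Let $1<p\le2$ and $\tau=n/d$. Put $\bar g=\max(g(p),\mu)$ and $\beta(x)=|Bx|_2+d^{1/p-1}|x|_p$.*

*(a) We have*
$$
[P_nx]_p\le d^{o(1)}\big(e^{g(p)\tau}|x|_p+e^{\bar g\tau}\beta(x)\big),\qquad \big(\mathbb E|BP_nx|_2^p\big)^{1/p}\le d^{o(1)}e^{\bar g\tau}\beta(x),
$$
$$
\max_i\|(P_nx)_i\|_{L^p}\le d^{o(1)}e^{\bar g\tau}|x|_\infty .
$$

*(b) If $p\in\mathcal I$, then $[\bar P_nu]_p\le C$ and $\|(u,\bar P_nu)-1\|_{L^p}\le d^{-c}$. If moreover $(u,x)=0$, then $[\bar P_nx]_p\le C(e^{-c\tau}+d^{-c})|x|_p$.*

*Proof.* Take $\ell$ from Lemma 4. Put $\Gamma=e^{\ell(g(p)+\varepsilon)}$, $\Lambda=e^{\ell\mu_d}$ and $R=\max(\Gamma,\Lambda)$. Define
$$
\alpha_k=[P_{k\ell d}x]_p,\qquad \beta_k=|B\,\mathbb EP_{k\ell d}\,x|_2,\qquad \nu_k=\big(\mathbb E|B(P_{k\ell d}-\mathbb EP_{k\ell d})x|_2^p\big)^{1/p}.
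$$
Then $\beta_k\le\Lambda^k|Bx|_2$. Lemma 4, and Lemma 3(b) after telescoping over blocks, give
$$
\alpha_k\le\Gamma^k|x|_p+C\sum_{m<k}\Gamma^{k-1-m}(\beta_m+\nu_m),\qquad \nu_k\le Cd^{1/p-1}\sum_{m<k}\Lambda^{k-1-m}\alpha_m.\tag{11}
$$
There are $O(\log d)$ blocks. So $S=\max_kR^{-k}\alpha_k$ satisfies $S\le C(\log d)|x|_p+C(\log d)^2d^{1/p-1}S$. Hence $S\le C(\log d)|x|_p$, and
$$
\nu_k\le C(\log d)^2d^{1/p-1}R^k|x|_p.\tag{12}
$$
Insert (12) in (11), and treat a last incomplete block by Lemma 3. As $\varepsilon$ is arbitrary, the first two bounds of (a) follow.

The increment of coordinate $i$ at step $m$ has conditional mean at most $C|P_{m-1}x|_1/d$ in modulus. Its conditional $p$-th moment is at most $C|P_{m-1}x|_p^p/d$. Therefore
$$
\|(P_nx)_i\|_{L^p}\le|x_i|+C(1+\tau)\max_{m\le n}[P_mx]_p,
$$
which gives the third bound.

For (b), choose $\varepsilon$ so that $\Gamma\le e^{-c}\Lambda$. If $(u,x)=0$, then (H1) gives $\beta_k\le Ce^{-ck}\Lambda^k|x|_p$. All three assertions now follow from (11) and (12). ∎

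For the Gaussian start, we need to use two exponents at once.

**Lemma 6.** *Let $1<p\le2$, $q\in\mathcal I$, $\varepsilon>0$ and $\tau=n/d$. Then $x_n=y+z$, where*
$$
[y]_p\le Ce^{(g(p)+\varepsilon)\tau},\qquad [z]_q\le d^{1/q-1+o(1)}e^{\mu\tau}.
$$

*Proof.* We may assume $g(q)+\varepsilon<\mu$. Choose $\ell$ for which Lemma 4 holds, with $\varepsilon/2$, for both exponents. Let $\Pi$ be the spectral projection of $B$ on $[-\delta,\delta]$. We have
$$
|(I-\Pi)x|_2\le|Bx|_2/\delta,\qquad |B\Pi x|_2\le\min(h|x|_1,\delta|x|_2).
$$
By Riesz–Thorin interpolation, $|B\Pi x|_2\le C\delta^{2-2/s}|x|_s$ for $s\in\{p,q\}$.

Cut the steps into blocks of length $\ell d$, with endpoints $n_k$. The last block may be shorter. Define $y_0=\Pi\xi$, $z_0=(I-\Pi)\xi$ and
$$
y_k=\Pi P_{n_k,n_{k-1}}y_{k-1},\qquad z_k=(I-\Pi)P_{n_k,n_{k-1}}y_{k-1}.
$$
Then $x_n=y+z$, where $y$ is the last $y_k$ and $z=\sum_kP_{n,n_k}z_k$.

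The mean of $P_{n_k,n_{k-1}}$ commutes with $\Pi$. So Lemma 3(b) gives $[z_k]_s\le Cd^{1/s-1}[y_{k-1}]_s$. For a complete block, Lemma 4 then gives
$$
[y_k]_s\le\big(e^{\ell(g(s)+\varepsilon/2)}+C_\ell\delta^{2-2/s}+o(1)\big)[y_{k-1}]_s .
$$
An incomplete block costs a constant factor. For small $\delta$, we obtain $[y_k]_s\le Ce^{(g(s)+\varepsilon)n_k/d}$ for both exponents.

In particular $[z_k]_q\le Cd^{1/q-1}e^{\mu n_k/d}$. This also holds for $k=0$, because $\mathbb E|B\xi|_2^2\le h^2/d$. Apply Lemma 5(a) to each term of $z$. ∎

**Lemma 7.** *Let $p\in\mathcal I$, $n/d\to\infty$ and $X=\bar P_nu$.*

*(a) W.h.p., $|X|_p\le C$.*

*(b) If $2\in\mathcal I$, then $|X|_2^2-1/\Omega\to0$, and $(X,X')\to1$ for an independent copy $X'$.*

*(c) If $2\notin\mathcal I$, then $|\hat x|_2\to\infty$ whenever $|\hat x-X|_1\to0$. Moreover, for each $R$ there is $c>0$ such that, w.h.p., at least $cd$ coordinates of $X$ have modulus at least $R$.*

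*Proof.* Let $X^\ell=\bar P_{n,n-\ell d}u$. This is the conditional mean of $X$ given the last $\ell d$ steps. Split $\bar P_{n-\ell d}u$ along $u$ and its orthogonal complement. Lemma 5(b) gives
$$
[X-X^\ell]_p\le Ce^{-c\ell}+o(1).\tag{13}
$$

Let $F(x)=\frac1d\sum_if(x_i)$ with $f$ Lipschitz. Deleting step $m$ changes $F(X^\ell)$ by at most
$$
C\,|P_{n,m}e_{i_m}|_1\,\big|(P_{m-1,n-\ell d}u)(j_m)\big|.
$$
By Lemma 3(a), this has second moment at most $C_\ell/d^2$. Thus $\operatorname{Var}F(X^\ell)\le C_\ell/d$, and (13) implies $F(X)-\mathbb EF(X)\to0$. Since $[X^\ell]_4\le C_\ell$, truncation also gives $|X^\ell|_p-[X^\ell]_p\to0$. By (13), $|X|_p-[X]_p\to0$, which proves (a).

For $y_m=P_mu$, we have the recurrence
$$
\mathbb Ey_m^{\circ2}=(I+Q_2/d)\,\mathbb Ey_{m-1}^{\circ2}+\frac2d\,\mathbb E[y_{m-1}\circ By_{m-1}].
$$
For $m\le\ell d$, Lemma 3 shows that $\mathbb E[y_m\circ By_m]=\mu e^{2\mu m/d}u^{\circ2}+o(1)$ in the norm $|\cdot|_1$. Solving the recurrence,
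$$
[X^\ell]_2^2=k(\ell)+2\mu\int_0^\ell k(s)\,ds+o(1),\qquad k(s)=\big(\mathbf 1,e^{s(Q_2-2\mu I)}u^{\circ2}\big).\tag{14}
$$
By Lemma 2, $k(s)$ is within constant factors of $e^{s(\|Q_2\|-2\mu)}$.

If $2\in\mathcal I$, then (14) equals $1/\Omega+O(e^{-c\ell})+o(1)$. Also $(X^\ell,X'^\ell)\to1$, by two applications of Lemma 3(b). Using (13) with $p=2$ proves (b).

If $2\notin\mathcal I$, then (14) is at least $c\ell-o(1)$. Take the convex Lipschitz function $f$ equal to $s^2$ for $|s|\le\theta$ and to $2\theta|s|-\theta^2$ otherwise. Given $R$, choose $\ell$ and then $\theta$ so that $\mathbb EF(X^\ell)\ge R^2+2$ for large $d$. By Jensen's inequality $\mathbb EF(X)\ge R^2+2$, so $F(X)\ge R^2+1$ w.h.p. The first assertion follows from $|\hat x|_2^2\ge F(\hat x)$.

Since $f(s)\le\min(s^2,2\theta|s|)$, we also have $\frac1d\sum_i|X_i|\mathbf 1_{|X_i|\ge R}\ge1/(2\theta)$ w.h.p. Hölder's inequality and (a) give the second assertion. ∎

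We next produce unusually large coordinates and show that they are not cancelled.

**Lemma 8.** *Let $p_*<p\le2$, $a=\phi'(p)$ and $J=pa-\phi(p)$. Let $n/(d\log d)\to s\in(0,1/J)$. Let $x$ be a random vector independent of the steps, and assume the following.*

- *For every $R$ there is $c_R>0$ such that, w.h.p., at least $c_Rd$ coordinates of $x$ have modulus at least $R$.*
- *For some $a'<a$, we have $\mathbb E|P_mx|_1\le Ce^{a'm/d}$ for all $m\le n$.*

*Then for every $\varepsilon>0$, w.h.p., at least $d^{1-sJ-\varepsilon}$ coordinates of $P_nx$ have modulus at least $d^{sa-\varepsilon}$.*

*Proof.* Take $\varepsilon$ so small that $a-\varepsilon>\max(a',0)$ and $s(J+3\varepsilon)<1$. Consider a block of $\tau d$ steps, with $\ell\le\tau\le2\ell$. Call a path *heavy* if $|L_\pi|\ge2e^{(a-\varepsilon)\tau}$.

By Lemma 2, the expected sum of $|L_\pi|^p$ over the paths from any index is at least $ce^{\phi(p)\tau}$. The paths that are not heavy, and those with $|L_\pi|>e^{(a+\varepsilon)\tau}$, contribute at most
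$$
Ce^{\tau(\phi(p-\delta)+\delta(a-\varepsilon))}\qquad\text{and}\qquad Ce^{\tau(\phi(p+\delta)-\delta(a+\varepsilon))}
$$
respectively. For small $\delta$, both rates are below $\phi(p)$. We can thus fix $\ell$ so large that each index starts, on average, at least $4e^{-(J+3\varepsilon)\tau}$ heavy paths.

The number of heavy paths from a set $K$ has variance at most $C|K|$. Indeed, let $\hat P$ denote the product with all weights equal to one. Deleting step $m$ removes at most $(\hat P_{m-1}\mathbf 1_K)(j_m)\cdot\mathbf 1^*\hat P_{\tau d,m}e_{i_m}$ paths. By Lemma 3(a), this has second moment at most $C|K|/d$, and Efron–Stein applies.

Cut the $n$ steps into such blocks, with endpoints $n_k$, and put
$$
\theta_k=Re^{(a-\varepsilon)n_k/d},\qquad N_k=c_Rd\,e^{-(J+3\varepsilon)n_k/d}\ge d^c.
$$
Let $E_k$ be the event that $y=P_{n_k}x$ has at least $N_k$ coordinates of modulus at least $\theta_k$. On $E_k$, choose a set $K$ of $\lceil N_k\rceil$ of them. Except with conditional probability $C/N_k$, the next block contains at least $2N_{k+1}$ heavy paths from $K$.

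Call such a path $\pi$ *spoiled* if
$$
\sum_{\pi'}|L_{\pi'}|\,|y(\text{start of }\pi')|\ge\theta_k,
$$
where the sum is over the other paths with the same end. By Lemma 3(c), the conditional mean number of spoiled paths is at most $C|K|\,|y|_1/\theta_k$. Unspoiled heavy paths from $K$ have distinct ends. At each of these ends, the new coordinate has modulus at least $2\theta_{k+1}-\theta_k\ge\theta_{k+1}$. Therefore
$$
\mathbb P(E_k\setminus E_{k+1})\le\frac C{N_k}+\frac CR\,e^{-(a-\varepsilon-a')n_k/d},
$$
with $C$ independent of $R$. The sum over $k$ is at most $C/R+o(1)$. Since $R$ and $\varepsilon$ are arbitrary, the result follows. ∎

The last two lemmæ estimate the two terms of (2).

**Lemma 9.** *For every $\varepsilon>0$, $\ \min_i\mathbb P\big(\mathbf 1^*P_T^{(2)}e_i\ge d^{2t\gamma-\varepsilon}\big)\to1$.*

*Proof.* By (1), we may study $(P_T^{(2)}\mathbf 1)_i$ instead. Let $n=T-2\lfloor d\sqrt{\log d}\rfloor$ and $S_j(p)=(P_n^{(p)}\mathbf 1)_j$. Take $p_*/2<q<p<p_*$.

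Apply Lemmas 5(b) and 7(a) to the matrix $|A|^{\circ p}$, with rate $h^p$ and exponent $\alpha=p_*/p$. This is allowed because $\phi(p\alpha)/\alpha=p\gamma<\phi(p)$. The nonnegative vector $X=e^{-\phi_d(p)n/d}P_n^{(p)}r$ thus satisfies $(r,X)\to1$ and $|X|_\alpha\le C$ w.h.p. By Hölder's inequality, a positive proportion of its coordinates exceed a positive constant.

Combine this with Markov's inequality for $S_j(q)$. W.h.p., there is a set $K$ of at least $cd$ indices on which
$$
S_j(p)\ge d^{t\phi(p)-o(1)},\qquad S_j(q)\le d^{t\phi(q)+o(1)}.
$$
The function $S_j$ is log-convex, being a sum of terms $|L_\pi|^p$. So for $j\in K$,
$$
\frac{\log S_j(2)}{t\log d}\ge\phi(p)+(2-p)\frac{\phi(p)-\phi(q)}{p-q}-o(1).
$$
As $p,q\to p_*$, the main term tends to $\phi(p_*)+(2-p_*)\phi'(p_*)=2\gamma$. We may therefore assume that $S_j(2)\ge d^{2t\gamma-\varepsilon/2}$ on $K$.

Call $i$ and $k$ neighbours if $|A_{ik}|\ge c_0$. By (H2), each $i$ has at least $c'd$ neighbours $k$ that each have at least $c'd$ neighbours in $K$. W.h.p., the second half of the remaining steps contains a pair $(i,k)$ with such a $k$. Independently, w.h.p., the first half contains a pair $(k,j)$ with $j\in K$ a neighbour of $k$. Then $(P_T^{(2)}\mathbf 1)_i\ge(hc_0)^4S_j(2)$. ∎

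**Lemma 10.** *In Lemma 1, let $y_0=y$ and $y_0'=y'$ be deterministic. Let $n\le\ell d$ and $N\ge n$, and put $D=\sum_{m\le n}\sigma_m\mathbf 1^*P^{(2)}_{N,m}e_{i_m}$. The following hold with constants depending on $\ell$.*

*(a) For $0<p\le2$,*
$$
\mathbb E|D|^{p/2}\le Cd\,e^{\phi_d(p)N/d}\big(|y|_{p/2}\,|y'|_{p/2}\big)^{p/2}.
$$

*(b) For $1<\alpha\le2$ and $M=\max_i\|\mathbf 1^*P^{(2)}_{N,n}e_i\|_{L^\alpha}$,*
$$
\mathbb E|D|\le CMd\,\big(|y|_2|By'|_2+|y'|_2|By|_2+d^{1/\alpha-1}|y|_2|y'|_2\big).
$$

*Proof.* The indices $i_m$ and $j_m$ are independent. So Lemma 3(a) and the Cauchy–Schwarz inequality give, for every $\alpha>0$,
$$
\mathbb E|\sigma_m|^\alpha\le C|y|_\alpha^\alpha|y'|_\alpha^\alpha.\tag{15}
$$
For (a), use subadditivity of $s\mapsto s^{p/2}$ twice. First apply it to the sum defining $D$. Then apply it to get $(\mathbf 1^*P^{(2)}_{N,m}e_i)^{p/2}\le\mathbf 1^*P^{(p)}_{N,m}e_i$. Conclude by independence, Lemma 2 and (15).

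For (b), let $Z=(P_{N,n}^{(2)})^*\mathbf 1$, which is independent of the first $n$ steps. Put $Z_m=(I+Q_2/d)^{n-m}Z$. Every coordinate of $Z_m$ has $L^\alpha$ norm at most $CM$. Define
$$
\zeta_0=0,\qquad \zeta_m=G_m^{(2)}\zeta_{m-1}+\sigma_me_{i_m},
$$
so that $D=\langle Z_n,\zeta_n\rangle$. We have
$$
\mathbb E|\zeta_m|_\alpha^\alpha\le(1+C/d)\,\mathbb E|\zeta_{m-1}|_\alpha^\alpha+(C/d)\,\mathbb E|\sigma_m|^\alpha .
$$
Hence $\mathbb E|\zeta_m|_\alpha^\alpha$ also obeys the bound (15).

Given $Z$ and the past, the increment of $\langle Z_m,\zeta_m\rangle$ has mean
$$
\big(Z_m,\ y_{m-1}\circ By'_{m-1}+y'_{m-1}\circ By_{m-1}\big).
$$
By independence of $Z$ and Lemma 3, its expected modulus is at most
$$
CM\big(|y|_2|By'|_2+|y'|_2|By|_2+d^{-1/2}|y|_2|y'|_2\big).
$$
The martingale increment is the centred version of $Z_m(i_m)\big(b_m^2\zeta_{m-1}(j_m)+\sigma_m\big)$. Its $L^\alpha$ norm is at most $CM|y|_2|y'|_2$, so the martingale part has $L^\alpha$ norm at most $CMd^{1/\alpha}|y|_2|y'|_2$. Adding the two parts proves (b). ∎
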